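\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Identification and nearly parametric inference for survival functionals\\ when left truncation depends on an unmeasured multiplicative frailty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Debiased machine learning for left-truncated right-censored data assumes that recorded covariates explain all dependence between study entry and survival. We let entry depend arbitrarily on an unmeasured frailty that multiplies an unspecified, continuous and strictly increasing cumulative hazard. Recorded covariates must still account for confounding and censoring. Under support conditions that permit short follow-up, counterfactual survival functionals remain identified up to a finite horizon, without proxies and without a model for the frailty or entry distribution.

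For estimation, we further assume a bounded frailty, finitely many baseline hazards, overlapping entry cohorts that include entrants at time zero, and a root-$n$ adjustment for censoring. At each fixed distribution, a minimum distance estimator then converges at rate $n^{-1/2+\eta}$ for every $\eta>0$. This covers marginal survival curves, and counterfactual curves when the covariates take finitely many values or the propensity score is known. With a known censoring distribution, we obtain confidence bands of this order that are valid in finite samples. Without covariates, and when entry is in fact independent of survival, the best possible width is $n^{-1/2}\exp\{\Theta(\log n/\log\log n)\}$. Finally, under proportional hazards, known censoring and follow-up past the last entry time, a risk score that converges uniformly at any polynomial rate yields an asymptotically linear root-$n$ estimator with no model for entry. A subpolynomial rate does not suffice.
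\end{abstract}

\section{Introduction}

A prevalent cohort contains only those people who survived long enough to be recruited. To describe the population from which they came, the analyst must work out how many similar people died before they could enter. The usual solution takes the early mortality seen among early entrants and applies it to late entrants. This is correct when entry time carries no information about prognosis. It fails when sicker patients reach a registry sooner, or when robust people are the slowest to seek care.

When the reasons for such differences are recorded, adjustment is possible. Vakulenko-Lagun et al.\ (2022) used inverse weighting, and Wang, Ying and Xu (2024a,b) constructed doubly robust estimators. Morenz, Wolock and Carone (2024), whose framework we adopt, developed efficient debiased estimators of counterfactual survival functionals under covariate-dependent truncation and censoring. All of these methods assume that entry and event times are independent given exposure and covariates. They also need good nuisance estimates. The consistency results of Morenz et al.\ require both the survival and the observable entry distribution to be estimated consistently, and double robustness still requires either the survival model or the weighting models. Morenz et al.\ ask whether more permissive robustness is available, and whether asymptotic linearity can be preserved along with consistency.

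We show that one familiar structure weakens both requirements. Suppose that individual risk multiplies a baseline hazard, as in the frailty model of Vaupel, Manton and Stallard (1979). The baseline hazard is unspecified, and so is the joint distribution of frailty and entry time. We obtain four results.
\begin{enumerate}
\item Under support conditions, survival functionals are identified although the frailty is never observed (Theorem~\ref{thm:id}). The baseline hazard may depend arbitrarily on exposure and covariates. Apart from regularity of the survival curves, the assumption is therefore strictly weaker than conditionally independent truncation.
\item With bounded frailty, finitely many baseline hazards and overlapping cohorts that begin at time zero, an error of size $\delta$ in the observable survival curves causes an error of size $\delta^{1-o(1)}$ in the target, at each fixed distribution (Theorem~\ref{thm:stab}). A root-$n$ adjustment for censoring thus gives nearly parametric estimation, with no regression fitted to adjust for truncation (Theorem~\ref{thm:rate}).
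\item With known censoring and long follow-up, a risk score that approximates the frailty to within $\epsilon$ gives an explicit estimator whose bias is of order $\epsilon^{k+1}$, for any chosen $k$ (Theorem~\ref{thm:lin}).
\item The subpolynomial loss in the second result cannot be removed, and root-$n$ estimation in the third fails if $\epsilon$ decreases more slowly than every power of $n$ (Theorem~\ref{thm:low}).
\end{enumerate}
The second result is the main one. It holds even though the baseline hazard and the frailty distribution need not be identified.

Earlier approaches to unexplained dependence between entry and survival specify a copula family (Chaieb, Rivest and Abdous, 2006) or use proxies of the latent factor (arXiv:2512.21283). Classical identification results for the mixed proportional hazards model use regressors that are independent of the frailty (Elbers and Ridder, 1982; Heckman and Singer, 1984). Analyticity of Laplace transforms is an established tool in that literature; see Abbring and van den Berg (2003). So is the difficulty of regular estimation (Hahn, 1994). Analytic continuation typically loses a fixed power of the noise level (Trefethen, 2020), whereas entire functions can be extrapolated more stably (Batenkov, Demanet and Mhaskar, 2019). Our curves are entire only on an unknown time scale, and dealing with that time scale is the main technical step. The third result is related to higher-order orthogonality (Mackey, Syrgkanis and Zadik, 2018; Bonhomme, Jochmans and Weidner, 2024). It uses proportional hazards, and so does not conflict with structure-agnostic lower bounds such as those of Jin and Syrgkanis (2025).

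Section~\ref{s:id} sets up the problem and establishes identification. Section~\ref{s:param} studies the stability of the target parameter. Section~\ref{s:est} constructs two estimators, and Section~\ref{s:inf} gives their properties and the lower bounds. Section~\ref{s:ex} returns to the examples, and Section~\ref{s:concl} discusses limitations. Proofs are in Part A of the supplementary materials.

\section{Statistical setup and identification}\label{s:id}

\subsection{Notation and examples}

Let $T>0$ be the event time, $W\ge0$ the entry time, $A\in\{0,1\}$ the exposure, $Z$ a vector of baseline covariates and $U\in(0,\infty)$ the frailty. We write $P_X$ and $E_X$ for probability and expectation in the target population. A person can be sampled only if $T\ge W$, and then has a positive censoring time $C\ge W$. We write $P_0$ and $E_0$ for this observable population, and set $\gamma_0:=1/P_X(T\ge W)$.

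The data are $n$ independent copies of $O:=(Y,\Delta,W,A,Z)$, where $Y:=\min(T,C)$ and $\Delta:=I(T\le C)$. The censoring survival function is $Q(t\mid w,a,z):=P_0(C>t\mid w,a,z)$.

Fix a horizon $\tau<\infty$ and an exposure level $a_0$, and assume that $\pi(z):=P_X(A=a_0\mid Z=z)>0$. For a bounded kernel $\varphi$ such that $\varphi(t,z)$ is constant in $t>\tau$, the survival integral is
\begin{equation}\label{eq:target}
\upsilon_0:=E_X\big[E_X\{\varphi(T,Z)\mid A=a_0,Z\}\big].
\end{equation}
It equals $E\{\varphi(T(a_0),Z)\}$ if the counterfactual time $T(a_0)$ is independent of $A$ given $Z$. We also consider, for a bounded weight $\omega$, the curve
\[
\psi_\omega(t):=E_X\{\omega(A,Z)I(T>t)\},\qquad 0\le t\le\tau .
\]
Our running examples are (1) the marginal survival curve, (2) the Brier score of a given prediction rule, and (3) the counterfactual survival curve.

\subsection{Identification}

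Let $c(w,a,z):=\sup\{t\le\tau:P_0(Y>t\mid w,a,z)>0\}$ be the limit of follow-up for a person who enters at $w$. We impose two support conditions:
\begin{itemize}
\item[(A1)] $P_X(W<\tau)=1$;
\item[(A2)] $W<c(W,A,Z)$ $P_0$-almost surely and, for almost every $(a,z)$,
\[
P_0\{W<t<c(W,a,z)\mid A=a,Z=z\}>0\quad\text{for all }t\in(0,\tau).
\]
\end{itemize}
Condition (A2) says that some people are under follow-up around each time. Nobody needs to be followed from $0$ to $\tau$.

Morenz et al.\ assume that $T$ and $W$ are independent given $(A,Z)$, which is their condition (B1). We replace it and keep their condition on censoring:
\begin{itemize}
\item[(B1$^*$)] for $0\le t\le\tau$,
\[
P_X(T>t\mid U,W,A,Z)=\exp\{-U\Lambda(t\mid A,Z)\},
\]
where $\Lambda(\cdot\mid a,z)$ is finite, continuous and strictly increasing, with $\Lambda(0\mid a,z)=0$;
\item[(B2)] $T$ and $C$ are independent given $(W,A,Z)$ under $P_0$.
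\end{itemize}
We call $\Lambda$ the \emph{clock}. The joint distribution of $(U,W,A,Z)$ is unrestricted, and $U$ need not have any moments. Taking $U\equiv1$ recovers every distribution satisfying (B1) whose conditional survival curves are continuous, positive and strictly decreasing on $[0,\tau]$.

\begin{thm}\label{thm:id}
Under conditions (A1), (A2), (B1$^*$) and (B2), the distribution of $O$ determines $S(t\mid w,a,z):=P_X(T>t\mid w,a,z)$ for almost every $(w,a,z)$ and all $t\in[0,\tau]$, including $t<w$. It also determines
\begin{equation}\label{eq:weight}
P_X(dw,da,dz)\ \propto\ \frac{P_0(dw,da,dz)}{S(w\mid w,a,z)} .
\end{equation}
Hence it determines $\gamma_0$, $\upsilon_0$ and $\psi_\omega$.
\end{thm}

The survival curve of each entry cohort is a Laplace transform evaluated on a common clock. Any two such curves are thus analytic functions of each other. That relation is seen where follow-up overlaps, and it continues to times at which only one cohort is observed. Dependent censoring offers no such overlap between those who leave and those who stay, and it is not identified in general (Tsiatis, 1975).

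It matters that the same frailty acts before and after entry. Suppose that $W\in\{0,1\}$ and that the hazard is $U$ before time $1$ but equals $1$ afterwards. Making the late entrants frailer and suitably more numerous then changes the target and leaves the distribution of the data unchanged.

\section{Study of the target parameter}\label{s:param}

To obtain rates, we impose the following conditions, in which $M\ge2$ is a known constant.
\begin{itemize}
\item[(C1)] There is a known function $V$ of $(A,Z)$ with finitely many values such that $\Lambda(\cdot\mid A,Z)=\Lambda_V$. Moreover, $1/M\le U\le M$ and $\Lambda_v(\tau)\le M$ for each $v$.
\item[(C2)] Known sets $B_1,\dots,B_J$, with $J\ge2$, partition the possible entry times, and known closed intervals $I_1,\dots,I_J$ have union $[0,\tau]$. For all $v$ and $j$:
\begin{itemize}
\item[(i)] $\sup B_j\le\min I_j$ and $P_X(V=v,W\in B_j)\ge1/M$;
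\item[(ii)] $Q(\max I_j\mid w,a,z)\ge1/M$ whenever $w\in B_j$;
\item[(iii)] if $j<J$, then $\Lambda_v$ increases by at least $1/M$ over $I_j\cap I_{j+1}$.
\end{itemize}
\end{itemize}
Condition (C1) covers two situations. If $Z$ takes finitely many values, we may take $V=(A,Z)$, which leaves the effects of recorded variables unrestricted. For general $Z$, taking $V=A$ gives proportional hazards within each arm. The relative risk $U$ is then any function of recorded and unrecorded variables with values in $[1/M,M]$, with no smoothness or sparsity.

In (C2), $B_j$ is an entry cohort and $I_j$ is a window during which it is observed. Some window contains $0$, so a positive fraction of the population must enter at time zero. This is the analogue of the usual lower bound on the at-risk probability.

Let $\xi(t):=I(Y>t)/Q(t\mid W,A,Z)$. If a bounded function $f(W,A,Z)$ vanishes unless $W\le t$ and $Q(t\mid W,A,Z)>0$, then (B1$^*$) and (B2) give
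\begin{equation}\label{eq:basic}
E_0\{f\,\xi(t)\}=E_0\{f\,I(T>t)\}=\gamma_0E_X\{f\,e^{-U\Lambda_V(t)}\}.
\end{equation}
Fix a finite list of weights with values in $[1,2]$, including the constant $1$. The range is no restriction, since any bounded weight is a linear combination of two such weights. For each $\omega$ in the list, define
\[
K_{v,j,\omega}(t):=\gamma_0E_X\{\omega(A,Z)\,I(V=v,W\in B_j)\,e^{-U\Lambda_v(t)}\},\qquad 0\le t\le\tau .
\]
By \eqref{eq:basic}, this curve is directly estimable on $I_j$. The target depends on its values outside $I_j$, because
\begin{equation}\label{eq:ratio}
\psi_\omega(t)=\frac{\sum_{v,j}K_{v,j,\omega}(t)}{\sum_{v,j}K_{v,j,1}(0)} .
\end{equation}
We must therefore understand how errors inside the windows propagate outside them.

Fix a stratum. List its $p$ curves in order of $j$, and let $I^1,\dots,I^p$ be their windows, with repetitions. Let $\mathcal L$ be the set of functions
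\[
L(s)=\int e^{-us}\mu(du),
\]
where $\mu$ is a positive measure on $[1/M,M]$ with mass in $[1/M,2M]$.

A \emph{system} is a tuple $\sigma=(\Lambda,L_1,\dots,L_p)$ with each $L_i\in\mathcal L$. Its clock $\Lambda:[0,\tau]\to[0,M]$ must be continuous and nondecreasing, vanish at $0$, and increase by at least $1/M$ over each $I^i\cap I^{i+1}$. Its curves are $K_i:=L_i\circ\Lambda$. Under (C1) and (C2) we have $1\le\gamma_0\le1/P_X(W=0)\le M$, so the true curves come from a system. For two systems, define
\[
d(\sigma,\tilde\sigma):=\max_i\sup_{t\in I^i}|K_i(t)-\tilde K_i(t)|,\qquad
\bar d(\sigma,\tilde\sigma):=\max_i\sup_{t\in[0,\tau]}|K_i(t)-\tilde K_i(t)| .
\]
The first distance is the one that the data can measure. The second controls the target.

\begin{thm}\label{thm:stab}
Write $d$ and $\bar d$ for the distances between systems $\sigma$ and $\tilde\sigma$.
\begin{itemize}
\item[(i)] There are $\kappa<\infty$ and $\theta>0$ such that $\bar d\le\kappa d^{\theta}$ for all $\sigma$ and $\tilde\sigma$.
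\item[(ii)] For every $\sigma$ and $\eta\in(0,1)$, there is $\kappa(\sigma,\eta)<\infty$ such that
\[
\bar d\le\kappa(\sigma,\eta)\,d^{\,1-\eta}\qquad\text{for all }\tilde\sigma .
\]
For each $\eta$, the least such constant is locally bounded on a set of systems that is open and dense for $\bar d$.
\item[(iii)] There is $\kappa<\infty$ such that, if the curves of $\sigma$ are proportional to one another and $d>0$ is small enough, then
\[
\bar d\le d\,\exp\left\{\kappa\,\frac{\log(1/d)}{\log\log(1/d)}\right\}.
\]
\end{itemize}
\end{thm}

Part (ii) involves no rank, completeness or genericity condition. Its proof compares two systems through the changes of clock $L_i^{-1}\circ\tilde L_i$. Their complex singularities would ordinarily limit us to a fixed exponent, as in (i). We show that the true curves can be represented so that these singularities lie in arbitrarily small discs. Small discs have negligible harmonic measure, and the exponent therefore approaches one.

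\section{Proposed estimation procedure}\label{s:est}

\subsection{Minimum distance estimation}\label{ss:md}

The first step is to estimate each $K_{v,j,\omega}$ on its window. If $Q$ is known, as under administrative censoring, we use
\begin{equation}\label{eq:first}
K_{n,v,j,\omega}(t):=\frac1n\sum_{i=1}^n\omega(A_i,Z_i)\,I(V_i=v,W_i\in B_j)\,\xi_i(t),\qquad t\in I_j .
\end{equation}
If $Q$ is unknown, the middle term of \eqref{eq:basic} shows that this step is an ordinary right-censoring problem in the observable population, with $(W,A,Z)$ as baseline covariates. Methods such as those of Westling et al.\ (2024) may then be used, subject to their own conditions.

The second step chooses one system per stratum so that the largest discrepancy from the first-step estimates, over all curves and their windows, is within $1/n$ of its infimum. The fit need not be unique, and any choice will do.

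Let the target $\psi$ be a function on $[0,\tau]$ that depends on the systems only through their curves and is Lipschitz in them for the supremum norm. The ratio \eqref{eq:ratio} is an example. The estimator $\psi_n$ is the value of this target at the fitted systems.

For a confidence band with $Q$ known, let $N$ be the total number of curves and set
\[
\delta_n:=4M\,\frac{2+\sqrt{\log(2N/\alpha)}}{\sqrt{2n}} .
\]
At each $t$, the band runs from the infimum to the supremum of the target over all choices of systems with discrepancy at most $\delta_n$ from \eqref{eq:first}. It is empty if there is no such choice.

\subsection{Debiasing a learned risk score}\label{ss:poly}

Suppose now that a learner supplies an approximation $r(A,Z)$ to $U$. Choose times $t_0<\dots<t_k\le\tau$ by which everyone has entered. For each stratum $v$ and time $u$, let $x_n(u,v)$ solve
\begin{equation}\label{eq:clock}
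\sum_{i=1}^nI(W_i=0,V_i=v)\{e^{r_ix}\xi_i(u)-1\}=0,
\end{equation}
where $r_i:=r(A_i,Z_i)$. This defines a working clock. Let $\ell_{n,0,v},\dots,\ell_{n,k,v}$ be the Lagrange basis polynomials for the nodes $x_n(t_0,v),\dots,x_n(t_k,v)$. Define
\[
D_{n,\omega}(t):=\frac1n\sum_{i=1}^n\omega(A_i,Z_i)\sum_{j=0}^k\ell_{n,j,V_i}\{x_n(t,V_i)\}\,
e^{r_i\{x_n(t_j,V_i)-x_n(t,V_i)\}}\,\xi_i(t_j),
\]
and estimate $\psi_\omega(t)$ by
\[
\psi_n^*(t):=D_{n,\omega}(t)/D_{n,1}(0).
\]
We set $\psi_n^*(t):=0$ if any of these quantities is undefined.

If $r$ equalled $U$, the survival indicator multiplied by $e^{r\Lambda_V(t)}$ would have a target-population mean that is constant in time. An error in $r$ makes this mean drift. The estimator measures the drift after entry is complete and extrapolates it backwards with a polynomial of degree $k$.

\section{Large-sample inferential results}\label{s:inf}

Throughout this section, (A1), (B1$^*$) and (B2) are assumed. Probabilities are outer probabilities where necessary.

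\subsection{Nearly parametric estimation and uniform inference}

\begin{thm}\label{thm:rate}
Suppose that (C1) and (C2) hold, and that the first-step estimators have error $O_P(n^{-1/2})$ uniformly on their windows. The latter is automatic for \eqref{eq:first} when $Q$ is known.
\begin{itemize}
\item[(i)] At each fixed distribution and for every $\eta>0$,
\[
\sup_{t\le\tau}|\psi_n(t)-\psi(t)|=O_P(n^{-1/2+\eta}).
\]
\item[(ii)] If $Q$ is known, the band contains the whole curve $\psi$ with probability at least $1-\alpha$, for every $n$. Its maximal width is $O_P(n^{-1/2+\eta})$ at each fixed distribution and for every $\eta>0$. For every sample, the width is at most $\kappa n^{-\theta/2}$, where $\kappa<\infty$ and $\theta>0$ do not depend on the distribution.
\item[(iii)] If $W$ and $T$ are independent given $V$, and only the weight $1$ is used, then $n^{-1/2+\eta}$ can be replaced in (i) and (ii) by $n^{-1/2}\exp(\kappa\log n/\log\log n)$ for some $\kappa<\infty$.
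\end{itemize}
\end{thm}

The theorem is also a robustness result within the model of Morenz et al. Suppose that (B1) holds and hazards are proportional within arms, but that the relative risk and the entry distribution are too irregular in $Z$ to be learned. Then neither branch of double robustness is available. If (C1) and (C2) hold and $Q$ is known, $\psi_n$ still converges at nearly the parametric rate.

\subsection{Asymptotic linearity with a slowly converging learner}

The next result uses the following conditions.
\begin{itemize}
\item[(D1)] $Q$ is known, $Q(\tau\mid W,A,Z)\ge1/M$ and $P_X(W\le t_0)=1$. For each $v$, we have $P_X(W=0,V=v)\ge1/M$ and $\Lambda_v(t_j)-\Lambda_v(t_{j-1})\ge1/M$ for $1\le j\le k$.
\item[(D2)] $r$ and $\omega$ are nonrandom, $1/M\le r\le M$, $|\omega|\le M$, and $E_X|U-r(A,Z)|^{k+1}\le\epsilon_n^{k+1}$, where $0<\epsilon_n\to0$.
\end{itemize}
Functions learned from an independent sample are covered by conditioning on that sample.

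\begin{thm}\label{thm:lin}
Fix $k$, $M$ and $t\in[0,\tau]$. Under (C1), (D1) and (D2), with the distribution, $r$ and $\omega$ allowed to vary with $n$,
\[
\psi_n^*(t)-\psi_\omega(t)=\frac1n\sum_{i=1}^n\phi_n(O_i)+O_P\big(n^{-1}+\epsilon_n^{k+1}\big),
\]
where the functions $\phi_n$, given in \eqref{eq:if}, have mean zero and are uniformly bounded. If $\epsilon_n^{k+1}=o(n^{-1/2})$ and $s_n^2:=E_0\phi_n^2$ is bounded away from zero, then $n^{1/2}\{\psi_n^*(t)-\psi_\omega(t)\}/s_n$ is asymptotically standard normal. This remains true when $s_n$ is replaced by its sandwich estimator.
\end{thm}

For $k=1$, the rate condition is the familiar $o(n^{-1/4})$ in $L_2$. If the learner has uniform error $O(n^{-b})$ for some $b>0$, any $k$ with $k+1>1/(2b)$ suffices. The conditional entry distribution is never estimated. We do not claim that $\psi_n^*$ is efficient.

\subsection{Lower bounds}

Take $A$ and $Z$ to be degenerate, and consider $\psi_1(t)=P_X(T>t)$ for a fixed $t\in(0,\tau]$. Let $P^\circ$ be any distribution satisfying our standing assumptions with $U\equiv1$ and $0<P_X(W=0)<1$. Entry and survival are independent under $P^\circ$.

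\begin{thm}\label{thm:low}
Let $\epsilon_n\in(0,1/2]$ satisfy $\log(1/\epsilon_n)=o(\log n)$. There is $c>0$ such that the following statements hold for all large $n$, with
\[
\rho_n(\epsilon):=n^{-1/2}\exp\left\{\frac{c\log n}{\log(\epsilon^{-1}\log n)}\right\}.
\]
\begin{itemize}
\item[(i)] There are distributions $P^{(0)}$ and $P^{(1)}$, with the same $Q$ as $P^\circ$ and with $|U-1|\le\epsilon_n$, whose values of $\psi_1(t)$ differ by at least $\rho_n(\epsilon_n)$ and whose $n$-sample laws are within total variation distance $1/4$. The law of $(T,W)$ is the same under $P^{(0)}$ and $P^\circ$.
\item[(ii)] Suppose that $P^\circ$ satisfies (C2) and that $M$ is large enough, depending on $P^\circ$. Any interval with coverage at least $1-\alpha$ under all distributions satisfying (C1) and (C2) with this $Q$ has length at least $\rho_n(1/2)$ with $P^\circ$-probability at least $3/4-2\alpha$.
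\item[(iii)] Allow one covariate $Z$, uniform on $[0,1]$ in the target population. Consider the distributions in which $U$ is a function of $Z$ with $|U-1|\le\epsilon_n$, so that (B1) holds and $r\equiv1$ has uniform error at most $\epsilon_n$. For every estimator, the supremum over these distributions of the probability of an error of at least $\rho_n(\epsilon_n)/3$ is at least $3/8$.
\end{itemize}
\end{thm}

For $\alpha<3/8$, part (ii) matches Theorem~\ref{thm:rate}(iii). When entry is actually independent of survival, protection against frailty-dependent entry widens the best confidence interval by a factor $\exp\{\Theta(\log n/\log\log n)\}$. In part (iii), $n^{1/2}\rho_n(\epsilon_n)\to\infty$. Together with Theorem~\ref{thm:lin}, this places the boundary for root-$n$ estimation between polynomial and subpolynomial uniform accuracy of the learner.

\section{Revisiting motivating examples}\label{s:ex}

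\subsection*{Example 1: marginal survival curve}
This is $\psi_1$, and Theorems~\ref{thm:rate} and~\ref{thm:lin} apply directly. Integrating $\psi_n$ and the limits of the band gives the conclusions of Theorem~\ref{thm:rate} for the restricted mean $E_X\min(T,\tau)$.

\subsection*{Example 2: Brier score}
For a prediction rule $b(Z)\in[0,1]$,
\[
E_X\{I(T>t)-b(Z)\}^2=\psi_{1-2b}(t)+\psi_{b^2}(0).
\]
Under our conditions, a rule can therefore be evaluated in the target population even if entry depends on risk that the rule and the recorded covariates both miss.

\subsection*{Example 3: counterfactual survival curve}
If $Z$ takes finitely many values, let $V=(A,Z)$ and $K_{a,z}:=\sum_jK_{(a,z),j,1}$. The counterfactual curve is
\[
\sum_z\frac{K_{a_0,z}(t)}{K_{a_0,z}(0)}\cdot\frac{\sum_aK_{a,z}(0)}{\sum_{a,z'}K_{a,z'}(0)} .
\]
All denominators are at least $1/M$, so this target is Lipschitz. Theorem~\ref{thm:rate} applies with the propensity score unknown.

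For general $Z$, suppose that $\pi$ is known and bounded away from zero, as when exposure was randomized before selection. The curve is then $\psi_\omega$ with $\omega=I(A=a_0)/\pi(Z)$.

If $\pi$ is unknown, let $\pi_n$ and $\mu_n$ be independently obtained approximations to $\pi$ and to $\mu(z):=P_X(T>t\mid a_0,z)$, with values in $[0,1]$ and $\pi_n$ bounded away from zero. Set $\omega_1:=I(A=a_0)/\pi_n$ and $\omega_2:=(1-\omega_1)\mu_n$. Conditioning on $Z$ gives the usual identity
\[
\psi_{\omega_1}(t)+\psi_{\omega_2}(0)-E_X\mu(Z)=E_X\{(\pi/\pi_n-1)(\mu-\mu_n)\}.
\]
Theorem~\ref{thm:lin} applies to both weighted terms. The product remainder due to confounding remains, while that due to truncation is of order $\epsilon_n^{k+1}$.

\section{Concluding remarks}\label{s:concl}

Late entrants are eventually observed alongside early entrants. Under conditionally independent truncation, this comparison serves to pool their hazards. Under a multiplicative frailty, it also reveals how the two groups differ, and it does so at nearly the parametric rate.

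The results have limitations. The frailty must act on one clock throughout follow-up, and it may not confound the exposure or drive censoring beyond what recorded variables explain. When the clock varies with a continuous covariate, the frailty is unbounded, or nobody enters at time zero, we have proved identification only.

The exponent $1/2-\eta$ in Theorem~\ref{thm:rate} holds at each distribution. Uniformly over the model we obtain some positive exponent, and we do not know whether it can be taken arbitrarily close to $1/2$. The constants may be large when follow-up windows overlap little. The fit in Section~\ref{ss:md} is a nonconvex problem, and we have not studied either estimator numerically.

\section*{References}
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}\small
\item Abbring, J. H. and van den Berg, G. J. (2003). The identifiability of the mixed proportional hazards competing risks model. \emph{J. R. Stat. Soc. B} 65.
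\item arXiv:2512.21283 (2025). Proximal survival analysis for dependent left truncation.
\item Batenkov, D., Demanet, L. and Mhaskar, H. N. (2019). Stable soft extrapolation of entire functions. \emph{Inverse Problems} 35.
\item Bonhomme, S., Jochmans, K. and Weidner, M. (2024). A Neyman-orthogonalization approach to the incidental parameter problem. Preprint.
\item Chaieb, L. L., Rivest, L.-P. and Abdous, B. (2006). Estimating survival under a dependent truncation. \emph{Biometrika} 93.
\item Elbers, C. and Ridder, G. (1982). True and spurious duration dependence: the identifiability of the proportional hazard model. \emph{Rev. Econ. Stud.} 49.
\item Gill, R. D. and Johansen, S. (1990). A survey of product-integration with a view toward application in survival analysis. \emph{Ann. Statist.} 18.
\item Hahn, J. (1994). The efficiency bound of the mixed proportional hazard model. \emph{Rev. Econ. Stud.} 61.
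\item Heckman, J. and Singer, B. (1984). The identifiability of the proportional hazard model. \emph{Rev. Econ. Stud.} 51.
\item Jin, J. and Syrgkanis, V. (2025). Sharp structure-agnostic lower bounds for general linear functional estimation. arXiv:2512.17341.
\item Mackey, L., Syrgkanis, V. and Zadik, I. (2018). Orthogonal machine learning: power and limitations. \emph{Proc. ICML}.
\item Massart, P. (1990). The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Ann. Probab.} 18.
\item Morenz, E. R., Wolock, C. J. and Carone, M. (2024). Debiased machine learning for counterfactual survival functionals based on left-truncated right-censored data. arXiv:2411.09017.
\item Ransford, T. (1995). \emph{Potential Theory in the Complex Plane}. Cambridge University Press.
\item Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. \emph{Stat. Med.} 16.
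\item Trefethen, L. N. (2020). Quantifying the ill-conditioning of analytic continuation. \emph{BIT} 60.
\item Tsiatis, A. (1975). A nonidentifiability aspect of the problem of competing risks. \emph{Proc. Natl. Acad. Sci.} 72.
\item Vakulenko-Lagun, B., Qian, J., Chiou, S. H., Wang, N. and Betensky, R. A. (2022). Nonparametric estimation of the survival distribution under covariate-induced dependent truncation. \emph{Biometrics} 78.
\item Vaupel, J. W., Manton, K. G. and Stallard, E. (1979). The impact of heterogeneity in individual frailty on the dynamics of mortality. \emph{Demography} 16.
\item Wang, Y., Ying, A. and Xu, R. (2024a). Doubly robust estimation under covariate-induced dependent left truncation. \emph{Biometrika} 111.
\item Wang, Y., Ying, A. and Xu, R. (2024b). A liberating framework from truncation and censoring, with application to learning treatment effects. arXiv:2411.18879.
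\item Westling, T., Luedtke, A., Gilbert, P. B. and Carone, M. (2024). Inference for treatment-specific survival curves using machine learning. \emph{J. Amer. Statist. Assoc.} 119.
\end{list}

\newpage
\section*{Supplementary materials}
\section*{Part A: proofs of theorems}

Throughout, $\kappa$ denotes a finite constant that may change from line to line. We begin with two lemmas. The first consists of versions of the classical two-constants theorem (Ransford, 1995, Chapter 4).

\begin{lemma}\label{lem:two}
Let $\Gamma_1,\dots,\Gamma_q\subset[0,M]$ be closed intervals of positive length. Say that a bounded open set $\Omega\subset\mathbb C$ containing $[0,M]$ has exponent $\theta$ if
\[
\sup_{[0,M]}|f|\le\big(\sup_{\Gamma_i}|f|\big)^\theta
\]
for every $i$ and every holomorphic $f$ on $\Omega$ with $|f|\le1$.
\begin{itemize}
\item[(a)] Every open rectangle containing $[0,M]$ has some exponent $\theta\in(0,1]$.
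\item[(b)] Let $\mathcal Z\subset\mathbb C\setminus\mathbb R$ have no finite accumulation point. For every $\eta\in(0,1)$, some $\Omega$ whose closure avoids $\mathcal Z$ has exponent $1-\eta$.
\item[(c)] Let $f$ be entire with $|f(s)|\le e^{M|s|}$, and let $|f|\le\delta$ on a subinterval of $[0,M]$ of length at least $1/M$. For small $\delta>0$,
\[
\sup_{[0,M]}|f|\le\delta\exp\{\kappa\log(1/\delta)/\log\log(1/\delta)\},
\]
where $\kappa$ and the threshold for $\delta$ depend only on $M$.
\end{itemize}
\end{lemma}

\begin{proof}
Fix one interval $\Gamma$. Suppose that $\beta\ge0$ is continuous on $\bar\Omega$, harmonic on $\Omega\setminus\Gamma$, and at least $1$ on $\partial\Omega$. If $|f|\le1$ on $\Omega$ and $|f|\le\delta\le1$ on $\Gamma$, then $\log|f|-(1-\beta)\log\delta$ is subharmonic on $\Omega\setminus\Gamma$ and has nonpositive upper limits at its boundary. The maximum principle gives
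\begin{equation}\label{eq:barrier}
|f|\le\delta^{1-\beta}\quad\text{on }\Omega .
\end{equation}

For (a), let $\beta$ solve the Dirichlet problem with value $0$ on $\Gamma$ and $1$ on $\partial\Omega$. Both boundary components are nondegenerate continua, so $\beta$ is continuous on $\bar\Omega$. It is less than $1$ in $\Omega$, and we take $\theta=1-\max_{[0,M]}\beta$, minimized over the intervals.

For (b), let $g$ be the Green function of $\mathbb C\setminus\Gamma$ with pole at infinity. Explicitly, $g(s)=\log|\zeta+\sqrt{\zeta^2-1}|$, where $s\mapsto\zeta$ is the affine map taking $\Gamma$ to $[-1,1]$ and the branch is chosen so that $g\ge0$. This function is continuous, is harmonic off $\Gamma$, and satisfies $g\ge\log|\zeta|$. Set $g_R:=\min_{|s|=R}g(s)$. Choose $R>M$ such that $g/g_R\le\eta/2$ on $[0,M]$ and the circle $|s|=R$ avoids $\mathcal Z$. Let $z_1,\dots,z_l$ be the points of $\mathcal Z$ inside that circle, and define
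\[
\Omega:=\{s:|s|<R,\ |s-z_i|>\varrho\text{ for all }i\},\qquad
\beta(s):=\frac{g(s)}{g_R}+\sum_{i=1}^l\frac{\log(2R/|s-z_i|)}{\log(2R/\varrho)} .
\]
Every term of $\beta$ is nonnegative on $\bar\Omega$, and at each boundary point one term is at least $1$. For small $\varrho$, we have $[0,M]\subset\Omega$ and $\beta\le\eta$ on $[0,M]$. The same $R$ and $\varrho$ can be used for all the intervals, so \eqref{eq:barrier} proves (b).

For (c), take the disc of radius $R=\sqrt{\log(1/\delta)}$ and $\beta=g/g_R$. Then $\beta\le\kappa/\log R$ on $[0,M]$. Applying \eqref{eq:barrier} to $e^{-MR}f$ gives $\sup_{[0,M]}|f|\le e^{MR}\delta^{1-\kappa/\log R}$, which implies the claim.
\end{proof}

We use the following properties of $\mathcal L$.
\begin{itemize}
\item Each $L\in\mathcal L$ is entire, with $|L(s)|\le2Me^{M|s|}$.
\item On $\mathbb R$, each $L$ has a negative derivative and is a bijection onto $(0,\infty)$. On a bounded real interval, $|L'|$ is bounded above and away from zero, uniformly over $\mathcal L$.
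\item By weak compactness of the underlying measures, every sequence in $\mathcal L$ has a subsequence that converges locally uniformly on $\mathbb C$ to a member of $\mathcal L$.
\end{itemize}
Convergence in $\mathcal L$ always means locally uniform convergence.

\begin{lemma}\label{lem:inv}
Let $L_m\to L$ and $\tilde L_m\to\tilde L$ in $\mathcal L$. Let $\Omega\supset[0,M]$ be bounded and open. Suppose that $h$ is holomorphic near $\bar\Omega$ and real on $[0,M]$, and that $L\circ h=\tilde L$ and $L'\circ h\ne0$ on $\bar\Omega$. Then, for large $m$, the real function $L_m^{-1}\circ\tilde L_m$ on $[0,M]$ has a holomorphic extension to $\Omega$. These extensions are uniformly bounded.
\end{lemma}

\begin{proof}
By compactness and Taylor's theorem, there are $\varrho,c>0$ such that $|L(y)-\tilde L(s)|\ge c|y-h(s)|$ whenever $s\in\bar\Omega$ and $|y-h(s)|\le\varrho$. For large $m$, the function $L_m(y)-\tilde L_m(s)$ differs from $L(y)-\tilde L(s)$ by less than $c\varrho$ on this set. By Rouch\'e's theorem it has exactly one zero $y=h_m(s)$ in the open disc of radius $\varrho$ about $h(s)$, and this zero is simple. The implicit function theorem and uniqueness show that $h_m$ is holomorphic. It satisfies $|h_m|\le|h|+\varrho$. For $s\in[0,M]$, the conjugate of $h_m(s)$ is a zero in the same disc. Hence $h_m(s)$ is real and equals $L_m^{-1}\{\tilde L_m(s)\}$.
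\end{proof}

\subsection*{Proof of Theorem~\ref{thm:id}}

Consider two distributions that satisfy the conditions and give the same law of $O$. Mark the second with tildes. By (A1) and (B1$^*$), $S(w\mid w,a,z)>0$, so the target and observable laws of $(W,A,Z)$ have the same null sets. Fix $(a,z)$ outside a null set and suppress it from the notation.

Let $L_w(s):=E_X(e^{-Us}\mid W=w)$, so that $S(t\mid w)=L_w\{\Lambda(t)\}$. The function $L_w$ is continuous on $[0,\infty)$ with $L_w(0)=1$. On $(0,\infty)$ it is real analytic with negative derivative. Under (B2), the product-limit formula (Gill and Johansen, 1990) recovers
\[
P_0(T>t\mid w)=L_w\{\Lambda(t)\}/L_w\{\Lambda(w)\},\qquad w\le t<c(w),
\]
from the law of $O$. Define $h:=\tilde\Lambda\circ\Lambda^{-1}$ on $[0,\Lambda(\tau)]$. It is continuous and strictly increasing, and $h(0)=0$. For almost every $w$, there is a constant $b_w>0$ such that
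\begin{equation}\label{eq:local}
\tilde L_w\{h(s)\}=b_wL_w(s),\qquad \Lambda(w)<s<\Lambda\{c(w)\}.
\end{equation}

By the analytic inverse function theorem, $h$ is analytic on each interval in \eqref{eq:local}. By (A2), these intervals are nonempty and cover $(0,\Lambda(\tau))$, even after a null set of $w$ is removed. Thus $h$ is analytic on all of $(0,\Lambda(\tau))$, and so are both sides of \eqref{eq:local}. The identity theorem extends the equality to that interval, and continuity extends it to the endpoints. At $s=0$ it gives $b_w=1$. Hence $\tilde S(t\mid w)=S(t\mid w)$ on $[0,\tau]$.

Finally, Bayes' rule gives $P_0(dw,da,dz)=\gamma_0S(w\mid w,a,z)P_X(dw,da,dz)$. This yields \eqref{eq:weight} and $\gamma_0$. These quantities and $S$ determine $\upsilon_0$ and $\psi_\omega$. \qed

\subsection*{Proof of Theorem~\ref{thm:stab}}

\emph{Step 1: a bound along subsequences.} Let $\sigma_m$ and $\tilde\sigma_m$ be sequences of systems, with distances $d_m$ and $\bar d_m$. Suppose that $L_{i,m}\to L_i$ and $\tilde L_{i,m}\to\tilde L_i$ for each $i$. We claim that, along a subsequence,
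\begin{equation}\label{eq:sub}
\bar d_m\le\kappa d_m^{\theta}
\end{equation}
for some $\theta>0$. We also claim that, if $L_i=\tilde L_i$ for all $i$, then $\theta$ can be any prescribed number in $(0,1)$.

The intervals $\tilde\Lambda_m(I^i\cap I^{i+1})\subset[0,M]$ have length at least $1/M$. After passing to a subsequence, each contains a fixed closed interval $\Gamma_i$ of positive length. We now choose $\Omega$ and functions $h_i$.

In general, $h_i:=L_i^{-1}\circ\tilde L_i$ is real analytic on $\mathbb R$. It extends holomorphically to a neighbourhood of the closure of a thin rectangle $\Omega\supset[0,M]$, on which $L_i\circ h_i=\tilde L_i$ and $L_i'\circ h_i\ne0$. By Lemma~\ref{lem:two}(a), $\Omega$ has an exponent $\theta>0$.

If $L_i=\tilde L_i$ for all $i$, we instead take each $h_i$ to be the identity. The zeros of the entire function $\prod_iL_i'$ are isolated, and none is real. Lemma~\ref{lem:two}(b) supplies a set $\Omega$ with the prescribed exponent whose closure avoids them.

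In both cases, Lemma~\ref{lem:inv} extends the functions $h_{i,m}:=L_{i,m}^{-1}\circ\tilde L_{i,m}$ holomorphically to $\Omega$, with a uniform bound, for large $m$. By construction,
\begin{equation}\label{eq:change}
\tilde K_{i,m}=L_{i,m}\circ h_{i,m}\circ\tilde\Lambda_m,\qquad K_{i,m}=L_{i,m}\circ\Lambda_m .
\end{equation}
The lower bound on $|L_{i,m}'|$ therefore gives
\begin{equation}\label{eq:window}
|h_{i,m}\{\tilde\Lambda_m(t)\}-\Lambda_m(t)|\le\kappa d_m,\qquad t\in I^i .
\end{equation}
It follows that $|h_{i,m}-h_{i+1,m}|\le\kappa d_m$ on $\Gamma_i$. Since $\Omega$ has exponent $\theta$, this difference is at most $\kappa d_m^\theta$ on $[0,M]$. Summing over consecutive indices gives the same bound for every $h_{i,m}-h_{i',m}$.

Each $t\in[0,\tau]$ lies in some window $I^{i'}$. Apply \eqref{eq:window} to that window and use $d_m\le2M$. This gives $|h_{i,m}\circ\tilde\Lambda_m-\Lambda_m|\le\kappa d_m^\theta$ on $[0,\tau]$ for every $i$. Now \eqref{eq:change} and the upper bound on $|L_{i,m}'|$ prove \eqref{eq:sub}.

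\emph{Step 2: part (i).} If (i) fails, there are pairs of systems with $\bar d_m>m\,d_m^{1/m}$. Since $\bar d_m\le2M$, we have $d_m\le1$ for large $m$. Pass to a subsequence along which all the transforms converge. Then \eqref{eq:sub} gives a contradiction once $m>\kappa$ and $1/m<\theta$.

\emph{Step 3: limits of systems.} Suppose that the curves of $\tilde\sigma_m$ converge uniformly on $[0,\tau]$ and that their transforms converge. The lower bound on $|L'|$ gives
\[
\|\tilde\Lambda_m-\tilde\Lambda_{m'}\|_\infty\le\kappa\Big(\|\tilde K_{1,m}-\tilde K_{1,m'}\|_\infty+\sup_{[0,M]}|\tilde L_{1,m}-\tilde L_{1,m'}|\Big).
\]
The clocks therefore converge uniformly. The conditions defining a system are preserved under these limits. Thus the limiting clock and transforms form a system, and its curves are the limiting curves.

\emph{Step 4: part (ii).} Fix $\sigma$ and $\eta$. If no constant works, there are systems $\tilde\sigma_m$ with
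\[
\bar d(\sigma,\tilde\sigma_m)>m\,d(\sigma,\tilde\sigma_m)^{1-\eta}.
\]
Then $d(\sigma,\tilde\sigma_m)\to0$. By (i), the curves of $\tilde\sigma_m$ converge uniformly to those of $\sigma$. Pass to a subsequence along which the transforms converge, and let $\sigma^*$ be the limiting system from Step 3.

The system $\sigma^*$ may have a different clock from $\sigma$, but it has the same curves. Replacing $\sigma$ by $\sigma^*$ therefore changes neither distance. The constant sequence $\sigma^*$ and the sequence $\tilde\sigma_m$ have the same limiting transforms. Step 1 applies with $\theta=1-\eta$, which is a contradiction.

For the last assertion of (ii), identify systems that have the same curves. By Step 3 and compactness of $\mathcal L$, the resulting space is complete for $\bar d$. For each integer $l$, the systems for which the inequality holds with constant $l$ form a closed set. These sets cover the space. By Baire's theorem, the union of their interiors is dense.

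\emph{Step 5: part (iii).} Put $b_i:=K_i(0)\in[1/M,2M]$, so that $K_i/b_i$ does not depend on $i$. The entire function $f_i:=\tilde L_i/b_i-\tilde L_{i+1}/b_{i+1}$ satisfies $|f_i(s)|\le4M^2e^{M|s|}$. It also satisfies $|f_i|\le2Md$ on $\tilde\Lambda(I^i\cap I^{i+1})$. Lemma~\ref{lem:two}(c), applied to $f_i/(4M^2)$ with $\delta=d$, bounds $|f_i|$ on $[0,M]$ by a quantity of the form stated in (iii). The same is then true of each $\tilde K_i/b_i-\tilde K_{i'}/b_{i'}$ on $[0,\tau]$. Given $t$, choose $i'$ with $t\in I^{i'}$. Then $|\tilde K_{i'}(t)/b_{i'}-K_i(t)/b_i|\le Md$, and the triangle inequality completes the proof. \qed

\subsection*{Proof of Theorem~\ref{thm:rate}}

We first treat \eqref{eq:first}. Write $\xi(t)=1/Q(t\mid\cdot)-I(Y\le t)/Q(t\mid\cdot)$. On its window, each summand of \eqref{eq:first} is then $2M$ times a difference of two random distribution functions, restricted to that window.

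Let $F_1,\dots,F_n$ be independent and identically distributed random distribution functions. Draw one point from each. These points are a random sample from $EF_1$, and their empirical distribution function has conditional mean $n^{-1}\sum_iF_i$. The Dvoretzky--Kiefer--Wolfowitz inequality (Massart, 1990) bounds the probability that its uniform error exceeds $x$ by $2e^{-2nx^2}$. Jensen's inequality thus gives
\[
E\Big\|\frac1n\sum_iF_i-EF_1\Big\|_\infty\le\int_0^\infty2e^{-2nx^2}dx\le\frac{2}{\sqrt{2n}} .
\]
By the bounded differences inequality, this norm exceeds its mean by $x$ with probability at most $e^{-2nx^2}$. Let $e_n$ be the largest first-step error. A union bound over $2N$ processes shows that $e_n=O_P(n^{-1/2})$ and that $e_n\le\delta_n$ with probability at least $1-\alpha$.

For (i), with any first-step estimator, the true systems have discrepancy $e_n$. The fitted systems are therefore within $d$-distance $2e_n+1/n$ of them. Apply Theorem~\ref{thm:stab}(ii) in each stratum and use the Lipschitz property of the target.

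For (ii), the true systems enter the band whenever $e_n\le\delta_n$, which proves coverage. Every system entering the band is within $d$-distance $e_n+\delta_n$ of the truth, so Theorem~\ref{thm:stab}(ii) bounds the width. Any two such systems are within $2\delta_n$ of each other, so Theorem~\ref{thm:stab}(i) gives the bound that holds for every sample.

In (iii), $K_{v,j,1}(t)=\gamma_0P_X(V=v,W\in B_j)P_X(T>t\mid V=v)$. The curves within a stratum are proportional, and we use Theorem~\ref{thm:stab}(iii) in the preceding arguments. \qed

\subsection*{Proof of Theorem~\ref{thm:lin}}

Constants below depend only on $k$ and $M$. Write $\epsilon=\epsilon_n$ and $G:=(U-r)/\epsilon$, so that $E_X|G|^{k+1}\le1$ and $|\epsilon G|\le M$.

\emph{The population working clock.} Fix $v$, and let $E^v$ be expectation under $P_X$ given $W=0$ and $V=v$. By \eqref{eq:basic}, the population version $x_u$ of $x_n(u,v)$ is the unique solution of
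\[
E^v\exp\{rx-U\Lambda_v(u)\}=1 .
\]
As a function of $\Lambda_v(u)$, this solution vanishes at zero and has derivative in $[M^{-2},M^2]$. Hence $x_u\in[0,M^3]$, and the nodes $x_{t_j}$ are at least $M^{-3}$ apart.

For $0\le y\le\epsilon M^3$, let $H(y)$ be the unique solution in $h$ of
\[
F(y,h):=E^v\exp(-Gy-Uh)=1 .
\]
Since $|Gy|\le M^4$, we have $|H|\le M^5$. Substituting $r=U-\epsilon G$ in the equation for $x_u$ shows that
\begin{equation}\label{eq:H}
\Lambda_v(u)=x_u+H(\epsilon x_u).
\end{equation}
On the graph of $H$, we have $|\partial_hF|\ge1/M$. All partial derivatives of $F$ of order at most $k+1$ are bounded there, because $E^v|G|^{k+1}\le M$. Repeated implicit differentiation shows that the first $k+1$ derivatives of $H$ are bounded.

\emph{Bias.} For $x\in[0,M^3]$, define
\[
\Phi(x):=\gamma_0E_X\big[\omega I(V=v)\,e^{-rx_t}\exp\{-G\epsilon x-UH(\epsilon x)\}\big].
\]
This is a function of $\epsilon x$ whose derivative of order $k+1$ is bounded. Therefore $|\Phi^{(k+1)}|\le\kappa\epsilon^{k+1}$. By \eqref{eq:H},
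\[
\Phi(x_u)=\gamma_0E_X\{\omega I(V=v)\,e^{r(x_u-x_t)}e^{-U\Lambda_v(u)}\}.
\]
At $u=t$, this is $\gamma_0E_X\{\omega I(V=v,T>t)\}$. At $u=t_j$, identity \eqref{eq:basic} shows that it is $E_0\{\omega I(V=v)e^{r(x_{t_j}-x_t)}\xi(t_j)\}$.

Let $D_\omega(t)$ be the population version of $D_{n,\omega}(t)$. The contribution of stratum $v$ to $D_\omega(t)$ is thus the value at $x_t$ of the polynomial that interpolates $\Phi$ at the $k+1$ nodes. The Lagrange remainder formula, summed over the strata, gives
\[
D_\omega(t)=\gamma_0\psi_\omega(t)+O(\epsilon^{k+1}),\qquad D_1(0)=\gamma_0+O(\epsilon^{k+1}).
\]
Since $\gamma_0\ge1$, the ratio $\psi^\dagger:=D_\omega(t)/D_1(0)$ equals $\psi_\omega(t)+O(\epsilon^{k+1})$.

\emph{Sampling error.} Note that $x_n(0,v)=0$. Stack the equations \eqref{eq:clock} for all $v$ and $u\in\{t,t_0,\dots,t_k\}$, followed by $D_{n,\omega}(t)-\psi D_{n,1}(0)=0$. They have the form $\sum_i\mathsf m(O_i;\vartheta)=0$, where $\vartheta$ collects the clock values and $\psi$. Let $\vartheta^\dagger$ be the population solution, whose last coordinate is $\psi^\dagger$.

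On a neighbourhood of $\vartheta^\dagger$ of fixed radius, the nodes remain separated. There $\mathsf m$ and its first two derivatives are uniformly bounded. The matrix $\mathsf J:=E_0\,\partial_\vartheta\mathsf m(O;\vartheta^\dagger)$ is triangular. Its diagonal entries for the clock equations are at least $M^{-2}$, and its last diagonal entry is $-D_1(0)$. Hence $\mathsf J^{-1}$ is uniformly bounded for large $n$.

Each clock equation is monotone in its unknown. Chebyshev's inequality therefore shows that its root exists with probability tending to one and has error $O_P(n^{-1/2})$. The same rate follows for the ratio $\psi_n^*(t)$. A second-order Taylor expansion of the stacked equations now gives $\psi_n^*(t)-\psi^\dagger=n^{-1}\sum_i\phi_n(O_i)+O_P(n^{-1})$, where
\begin{equation}\label{eq:if}
\phi_n(o):=\text{last coordinate of }-\mathsf J^{-1}\mathsf m(o;\vartheta^\dagger).
\end{equation}
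These functions are bounded and have mean zero, so the Lindeberg theorem gives normality. The sandwich estimator is the sample second moment of \eqref{eq:if}, with $\mathsf J$ and $\vartheta^\dagger$ replaced by their estimates. By the same derivative bounds, it differs from $s_n^2$ by $o_P(1)$. \qed

\subsection*{Proof of Theorem~\ref{thm:low}}

Write $\epsilon=\epsilon_n$. Let $S$ be the target survival function and $G_W$ the target entry distribution under $P^\circ$. Choose $w_*\in(0,t)$ such that $p_*:=G_W\{(w_*,\tau)\}>0$. Constants depend only on $P^\circ$ and $t$.

\emph{A second representation of $P^\circ$.} Let $\nu$ be uniform on $[1-\epsilon,1+\epsilon]$, let $L$ be its Laplace transform, and set $\Lambda:=L^{-1}\circ S$. Under $P^{(0)}$, take $U\sim\nu$ independent of $W\sim G_W$, and use the clock $\Lambda$. Given $T>\tau$, let $T$ have its conditional law under $P^\circ$, independently of $(U,W)$. The law of $(T,W)$ is then that of $P^\circ$.

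Since $-L'/L\in[1/2,3/2]$, increments of $\Lambda$ lie between $2/3$ and $2$ times those of $-\log S$. In particular,
\[
\Lambda([w_*,\tau])\subset[x_1,x_2],\qquad x_1:=-\tfrac23\log S(w_*),\quad x_2:=-2\log S(\tau).
\]

\emph{The perturbation.} Let $L_*$ be the Laplace transform of the uniform law on $[1-\epsilon,1]$. For an integer $k\ge1$, define
\[
q(s):=\frac{e^{-\epsilon s/k}-e^{-\epsilon x_2/k}}{1-e^{-\epsilon x_2/k}},\qquad R(s):=L_*(s)\,q(s)^k .
\]
Expanding the power shows that $R$ is the Laplace transform of a signed measure $\chi$. This measure is a linear combination of translates of that uniform law by amounts in $[0,\epsilon]$, and each translate is at most $2\nu$. Using $1-e^{-y}\ge ye^{-y}$, we obtain
\[
|\chi|\le2(\kappa_0k/\epsilon)^k\nu,\qquad\kappa_0:=2e^{x_2}/x_2 .
\]
We have $R(0)=1$. The function $q$ is convex, with $q(0)=1$ and $q(x_2)=0$. On $[x_1,x_2]$ it therefore satisfies $0\le q\le\lambda:=1-x_1/x_2<1$, and also $|q'|\le\kappa_0$. It follows that
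\begin{equation}\label{eq:small}
|R|+|R'|\le2\lambda^k+\kappa_0k\lambda^{k-1}\le\kappa\lambda^{k/2}\quad\text{on }[x_1,x_2].
\end{equation}

Set
\[
k:=\left\lfloor\frac{c_1\log n}{\log(\epsilon^{-1}\log n)}\right\rfloor,\qquad b:=c_2n^{-1/2}\lambda^{-k/2},
\]
where $c_1:=\min(1/2,\lambda^{1/2}/\kappa_0)$ and $0<c_2\le1/4$. The assumption on $\epsilon_n$ gives $k\to\infty$. For large $n$,
\[
(\kappa_0\lambda^{-1/2}k/\epsilon)^k\le(\epsilon^{-1}\log n)^k\le n^{1/2},
\]
so that $b|\chi|\le\nu/2$ and $b\le1/2$. We can thus define $P^{(1)}$ by giving $(W,U)$ the law
\[
\frac{G_W(dw)\,\{\nu+bI(w>w_*)\chi\}(du)}{1+bp_*}
\]
and keeping the conditional law of $T$ from $P^{(0)}$. Under both distributions, censoring is drawn from $Q$ independently of $(T,U)$ given $W$.

\emph{Part (i).} Consider the likelihood ratio of $(W,T)$ on $\{T\ge W\}$. Up to a normalizing constant, it equals
\[
1+bI(W>w_*)\frac{R'\{\Lambda(T)\}}{L'\{\Lambda(T)\}}\ \text{ if }T\le\tau,\qquad
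1+bI(W>w_*)\frac{R\{\Lambda(\tau)\}}{L\{\Lambda(\tau)\}}\ \text{ if }T>\tau .
\]
By \eqref{eq:small}, both expressions are within $\kappa c_2n^{-1/2}$ of $1$, and so is the normalized ratio. The chi-squared divergence between the truncated laws is at most $\kappa c_2^2/n$. For small $c_2$, their $n$-fold products are therefore within total variation distance $1/4$. Applying the same censoring mechanism cannot increase this distance.

The two values of $\psi_1(t)$ differ by
\[
\frac{bp_*[S(t)-R\{\Lambda(t)\}]}{1+bp_*}\ \ge\ \frac{bp_*S(t)}4
\]
for large $n$, again by \eqref{eq:small}. Since $k\to\infty$, this is at least $\rho_n(\epsilon)$ for a suitable $c>0$.

\emph{Part (ii).} Take $\epsilon=1/2$. The density of $(W,U)$ under $P^{(1)}$ relative to $P^{(0)}$ lies in $[1/3,3/2]$. Together with the bounds on the increments of $\Lambda$, this shows that both distributions satisfy (C1) and (C2) for large enough $M$. Under $P^{(0)}$, the interval covers the first value with probability at least $1-\alpha$ and the second with probability at least $3/4-\alpha$. It thus covers both with probability at least $3/4-2\alpha$. The data have the same law under $P^{(0)}$ and $P^\circ$.

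\emph{Part (iii).} We hide the frailty in an irregular function of the covariate, as in Robins and Ritov (1997). Fix $n$ and $i\in\{0,1\}$. Divide $[0,1]$ into $m$ equal cells, and draw $U_1,\dots,U_m$ independently from the law of $U$ under $P^{(i)}$. When $Z$ lies in cell $l$, set $U=U_l$ and draw $(W,T)$ from $P^{(i)}(\cdot\mid U_l)$. This defines a prior on the distributions described in (iii).

As $m\to\infty$, the target and the selection probability converge in prior probability to their values under $P^{(i)}$. The selection probability is bounded away from zero, and the conditional densities of $(W,T)$ relative to $P^\circ$ are bounded. For almost every vector of $n$ covariate values, the corresponding cells are eventually distinct and so carry independent frailties. The prior average of the sample density therefore converges almost everywhere to the density of a sample from $P^{(i)}$ with an independent uniform covariate attached. By Scheff\'e's lemma, it converges in total variation.

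Given any estimator, consider the test that selects whichever of the two target values in (i) is nearer. The sum of its two error probabilities under the priors has lower limit at least $3/4$. Outside an event of vanishing prior probability, a testing error forces an estimation error of at least $\rho_n(\epsilon)/3$. The supremum in (iii) is therefore at least $3/8$. \qed

\end{document}
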